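\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\ex}{\mathrm e}
\newcommand{\HH}{\mathrm H}
\newcommand{\BB}{\mathrm B}
\newcommand{\wto}{\rightharpoonup}

\title{Global controllability of the bent states of a nonlinear electrostatic piezoelectric beam by the voltage alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear theory of a single piezoelectric layer, the voltage has no effect on bending. In the electrostatic Euler-Bernoulli cantilever with von K\'arm\'an strain and rotational inertia, it enters the bending equation as a coefficient, and an unbounded bilinear control system results. In this paper, the voltage alone is shown to control this nonlinear system globally, for all material constants with nonzero piezoelectric coupling. Call a finite-energy state bent if its transverse displacement or velocity is not identically zero. Every bent state can be steered arbitrarily close to any state by a smooth voltage, and exactly to any bent state by a voltage in $H^{-1}$. No smallness is assumed. The control time depends on the states and is not estimated. It is also shown that the set of states that are not bent can be neither left nor entered, that exact controllability fails for square integrable voltages, and that the $\mc B^*$-type voltage feedback alone is not uniformly stabilizing.
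\end{abstract}

\section{Introduction}
A piezoelectric beam is a thin elastic layer with electrodes on its two faces. The voltage across the electrodes is its natural input, since no mechanical actuator has to be attached to the tip. In the linear theory, this input acts on the stretching motion only, and bending cannot be controlled at all \cite{MO}.

When large deflections are taken into account, the voltage also multiplies the slope in the bending equation \cite{Kugi}. \"Ozer \cite{Ozer} derives such a model variationally, retains the longitudinal inertia, and formulates it as an unbounded bilinear control system. He points out that the voltage now affects both motions, and lists the local controllability and the stabilization of such systems as open problems. The stabilizing feedback in \cite{Ozer} combines the voltage with a tip moment and a tip shear force, in the spirit of the elastic result \cite{LL}. Feedback stabilization of this and related models is pursued in \cite{OK,AOO}. To our knowledge, no controllability result for bending by the voltage alone is available, even for small data.

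The closest results concern other bilinear systems. Bounded bilinear controls do not give exact controllability in the energy space \cite{BMS,CT}. Linear strings and rods under a controlled load are approximately controllable from states in which every mode is active \cite{BMS}. Local exact controllability near particular trajectories, in smoother spaces, is known for a linear beam \cite{Bea} and for Schr\"odinger and wave equations \cite{BL}. The recent global results \cite{Poz,BPP,Ner26} use several inputs: approximate controllability of linear wave equations on tori in \cite{Poz,BPP}, and exact controllability of nonlinear Schr\"odinger equations on the circle, with five inputs, in \cite{Ner26}. Here there is one input, and each use of it launches a longitudinal wave that interacts with the bending motion.

We prove that the voltage alone steers any bent finite-energy state of the electrostatic Euler-Bernoulli model of \cite{Ozer} to any other, in a time depending on the states. The steering is approximate with smooth voltages and exact with voltages in $H^{-1}$. Two features of this model are used. First, the piezoelectric effect stiffens bending, so that short bending waves are strictly faster than longitudinal waves. This makes rough voltages admissible. Second, a voltage that is quadratic in time accelerates the material longitudinally and produces a static tension of any size. Compression amplifies small bending by buckling. Under a large tension, a motion whose energy cannot be lowered is nearly linear, and can be ruled out.

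Several tools are borrowed. Combining a Lyapunov argument, a local exact result and time reversal follows \cite{Ner10}, and the use of weak limit sets goes back to \cite{BS}. The local step is a linear test based on Ingham's inequality, as in \cite{BL}. We also use quasi-derivatives for distributional potentials \cite{SS}, compactness from transversal characteristics \cite{Tartar}, and Kapitza's averaging \cite{Kap}.

The model and the main results are stated in Section \ref{S2}. Section \ref{S3} gives a state-space formulation that admits rough voltages, and Section \ref{S4} studies the spectrum of the beam under tension. Small amplitudes are treated in Section \ref{S5}, and large amplitudes in Section \ref{S6}.

\section{Electrostatic single layer piezoelectric beam}\label{S2}
Let $v$ and $w$ be the longitudinal and transverse displacements of a cantilever of length $L$ and thickness $h$. With the moment and shear controllers switched off, the electrostatic Euler-Bernoulli model of \cite{Ozer} is
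\begin{equation}\label{EB}
\text{(E-B)}\ \left\{\begin{array}{l}
\rho h\ddot v-N_x=0,\qquad N=\alpha_{11}h\left(v_x+\frac12w_x^2\right)+\gamma_3V(t),\\[2pt]
\rho h\ddot w-\frac{\rho h^3}{12}\ddot w_{xx}+\frac{\alpha_1h^3}{12}w_{xxxx}-(Nw_x)_x=0,\\[2pt]
{}[v,w,w_x](0)=0,\qquad [N,\ w_{xx},\ \rho\ddot w_x-\alpha_1w_{xxx}](L)=0,
\end{array}\right.
\end{equation}
where $\alpha_1=\alpha_{11}+\gamma_3^2\beta_3$. We assume throughout that $L,h,\rho,\alpha_{11},\beta_3>0$ and $\gamma_3\ne0$. A \emph{state} is an element $(v,w,\dot v,\dot w)$ of the energy space $H^1_L\times H^2_L\times L^2\times H^1_L$, where the subscript indicates the clamped conditions at $x=0$. It is \emph{flat} if $w=\dot w=0$, and \emph{bent} otherwise.

Define
\[
\kappa=12L^2/h^2,\qquad \nu=(\alpha_1/\alpha_{11})^{1/2}>1,\qquad \theta=\sqrt\kappa\,w_x .
\]
Integrate the bending equation over $(x,L)$, and measure $x,t,v,N,V$ in the units $L$, $L\sqrt{\rho/\alpha_{11}}$, $L/\kappa$, $\alpha_{11}h/\kappa$, $\alpha_{11}h/(\kappa\gamma_3)$. With $Jg=\int_0^xg$, $J^*g=\int_x^1g$ and $M=I+\kappa J^*J$, the model becomes
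\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\ddot v=N_x,\quad N=v_x+\frac12\theta^2+V,\qquad & v(0)=N(1)=0,\\[2pt]
M\ddot\theta-\nu^2\theta_{xx}+N\theta=0, & \theta(0)=\theta_x(1)=0.
\end{array}\right.
\end{equation}
The variables
\[
u=(p,q,e,y)=\left(M\dot\theta,\ \nu\theta_x,\ v_x+\tfrac12\theta^2,\ \dot v\right)
\]
identify the energy space homeomorphically with $\HH=L^2(0,1)^4$. We call $b=(p,q)\in\BB=L^2(0,1)^2$ the bending part and $(e,y)$ the axial part, and regard $\BB$ as a subspace of $\HH$. Norms without a subscript are $L^2$ norms in $x$. The energy is
\[
E(u)=\tfrac12\left(\langle M^{-1}p,p\rangle+\|q\|^2+\|e\|^2+\|y\|^2\right).
\]

A \emph{generalized voltage} on $[0,T]$ is a distribution
\begin{equation}\label{gen}
V(t)=f(t)-\Gamma''(t+1)-\Gamma''(t-1)\in H^{-1}(0,T),\qquad f\in L^2(0,T),\quad \Gamma\in H^1_0(2,T-2),
\end{equation}
where $\Gamma$ is extended by zero ($\Gamma=0$ if $T\le4$). The corresponding solution is constructed in Section \ref{S3}. It is the limit of the finite-energy solutions driven by smooth approximations of $f$ and $\Gamma$.

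\begin{thm}\label{main}
Let $u_0$ be any bent state.
\begin{itemize}
\item[(a)] For every state $u_1$ and every $\varepsilon>0$, there are $T>0$ and $V\in C_c^\infty(0,T)$ such that the solution of \eqref{sys} with $u(0)=u_0$ satisfies $\|u(T)-u_1\|<\varepsilon$.
\item[(b)] For every bent state $u_1$, there are $T>0$ and a generalized voltage such that the solution with $u(0)=u_0$ exists on $[0,T]$ and $u(T)=u_1$.
\end{itemize}
\end{thm}

Flat states obey a controllable linear wave equation. Hence the voltage alone can make the energy of every state as small as desired. The next result shows what it cannot do.

\begin{thm}\label{neg}
\begin{itemize}
\item[(a)] No voltage steers a flat state to a bent state, or a bent state to a flat state.
\item[(b)] The states reachable from a given state, in any time, by $L^2$ voltages form a meagre set.
\item[(c)] For all $T,R,E_*,\varepsilon>0$ there is a state of energy $E_*$ such that $E(u(T))\ge E_*-\varepsilon$ whenever $\|V\|_{L^2(0,T)}\le R$.
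\end{itemize}
\end{thm}

\begin{rmk}
The $\mc B^*$-type voltage feedback of \cite{Ozer} is $V=c_1\big(\dot v(1)+\int_0^1\theta\dot\theta\,dx\big)$ with $c_1>0$. It gives $\dot E=-V^2/c_1$, so $\|V\|_{L^2}^2\le c_1E(u_0)$. By (c), without the mechanical controllers it has no decay rate that is uniform on a ball around the rest state, however small the ball is.
\end{rmk}

\section{State-space formulation}\label{S3}
\subsection{Splitting the voltage}
Let $\sigma\in L^2(0,T)$, and let $\ddot V_0=2\sigma$, $V_0(0)=\dot V_0(0)=0$. Add $V_0$ to the voltage \eqref{gen}, with $\Gamma$ smooth for the moment. Put
\begin{gather*}
\tilde v=v+xV_0-\Gamma'(t+x)+\Gamma'(t-x),\qquad e=\tilde v_x+\tfrac12\theta^2,\qquad y=\partial_t\tilde v,\\
N_\Gamma=\Gamma''(t+x)+\Gamma''(t-x)-\Gamma''(t+1)-\Gamma''(t-1).
\end{gather*}
Then \eqref{sys} turns into a system with the three inputs ${\bf c}=(\sigma,f,\Gamma)\in L^2\times L^2\times H_0^1(2,T-2)$:
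\begin{gather}
\dot y=e_x+2\sigma(t)x,\qquad \dot e=y_x+\theta\dot\theta,\qquad y(0)=0,\quad e(1)=-f,\label{ax}\\
M\ddot\theta-\nu^2\theta_{xx}+(e+f+N_\Gamma)\theta=0,\qquad \theta(0)=\theta_x(1)=0.\label{be}
\end{gather}
The new variables agree with the old ones at $t=0$. They agree at $t=T$ provided that
\begin{equation}\label{mom}
\int_0^T\sigma\,dt=\int_0^Tt\sigma\,dt=0 .
\end{equation}
Until the end of Section \ref{S6}, ``steering'' refers to \eqref{ax}-\eqref{be}, and \eqref{mom} is not imposed.

Let $U(x)=1-x^2$. For constant $\sigma$, the flat state $o_\sigma=(0,0,\sigma U,0)$ is an equilibrium with tension $\sigma U$. A solution with constant $\sigma$ and $f=\Gamma=0$ is called \emph{free}. Define
\[
n=e-\sigma U,\qquad Q=\tfrac12\int_0^1U\theta^2dx,\qquad E_\sigma(u)=E(u-o_\sigma)+\sigma Q .
\]
For constant $\sigma$ and smooth $\Gamma$, the energy identity on $\Pi=(0,1)\times(0,T)$ is
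\begin{equation}\label{en}
E_\sigma(u(T))-E_\sigma(u(0))=-\int_0^Tf\,\Big(y(1)+\int_0^1\theta\dot\theta\,dx\Big)dt-\iint_\Pi N_\Gamma\theta\dot\theta .
\end{equation}
The factor of $f$ equals $\frac d{dt}\int_0^1e\,dx$. Note also that $\iint N_\Gamma G=\int\Gamma''\,\mc IG\,ds$, where
\[
\mc IG(s)=\int_0^1\big[G(x,s-x)+G(x,s+x)-G(x,s-1)-G(x,s+1)\big]dx .
\]

\subsection{Well-posedness for rough voltages}
Let $\mu=(\nu^2-1)^{-1}$ and
\[
\chi=\mu\big[\Gamma(t+x)+\Gamma(t-x)\big]+\Gamma(t+1)+\Gamma(t-1),\qquad\text{so that}\quad \ddot\chi-\nu^2\chi_{xx}=-N_\Gamma .
\]
Redefine $p=M\dot\theta-\dot\chi\theta$ and $q=\nu(\theta_x-\chi_x\theta)$. This changes nothing near $t=0$ and $t=T$, where $\chi=0$. Equation \eqref{be} becomes
\begin{equation}\label{pq}
\left\{\begin{array}{ll}
\dot p-\nu q_x=-(e+f)\theta-\dot\chi\dot\theta+\nu^2\chi_x\theta_x,\qquad & p(0)=\kappa\int_0^1(1-x)\dot\theta\,dx,\\[2pt]
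\dot q-\nu p_x=\nu\big(\kappa J\dot\theta+\dot\chi\theta_x-\chi_x\dot\theta\big), & q(1)=-\nu[\chi_x\theta](1),
\end{array}\right.
\end{equation}
where
\begin{equation}\label{th}
\theta=\nu^{-1}\ex^{\chi}J(\ex^{-\chi}q),\qquad \theta_x=q/\nu+\chi_x\theta,\qquad \dot\theta=M^{-1}(p+\dot\chi\theta).
\end{equation}
Conversely, let $d$ be the difference between $\partial_t\theta$ and the last expression in \eqref{th}. The $q$-equation and the condition on $p(0)$ give $d_x=\chi_xd$ and $d(0)=0$, so $d=0$ and \eqref{be} is recovered.

Only one derivative of $\Gamma$ occurs in \eqref{ax}, \eqref{pq}, \eqref{th}. We take this system as the definition of a solution for $\Gamma\in H^1_0$. It is reversible: the changes $t\mapsto T-t$, $(p,y)\mapsto(-p,-y)$ map solutions to solutions.

\begin{lem}\label{wp}
\begin{itemize}
\item[(i)] For all $u_0$ and $\bf c$ there is a unique maximal solution, continuous with values in $\HH$. It exists on all of $[0,T]$ if $\theta$ stays bounded, and always if $\Gamma=0$.
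\item[(ii)] Suppose it exists on $[0,T]$ and $\|u_0\|,\|{\bf c}\|,\sup|\theta|\le R$. Then $\sup\|u\|\le C=C(R,T)$. The solution map into $C([0,T];\HH)$ is defined and smooth within distance $1/C$ of $(u_0,{\bf c})$, and its first two derivatives are bounded by $C$ there.
\item[(iii)] If $e+f$ is replaced by a given potential $P\in L^2(\Pi)$, the linear system \eqref{pq} is well-posed in both time directions. Its propagator is smooth in $\Gamma$, with bounds depending only on $T$ and the norms of $P$ and $\Gamma$.
\end{itemize}
\end{lem}
\begin{proof}
The Riemann invariants $p\pm q$ and $e\pm y$ are transported with speeds $\mp\nu$ and $\mp1$, and the boundary conditions prescribe the incoming ones. Integrate along the characteristics $\ell$ over a time interval $I$. The response in $C(I;\HH)$ is bounded by the initial norm, the $L^2(I)$ norms of the boundary data, and the $L^2(d\ell)$ norms of the integrals of the absolute values of the sources. Each source is a sum of terms $aF$, where $a=1$ or, for $p\pm q$ only, $a\in\{\dot\chi,\chi_x\}$. We have
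\begin{equation}\label{cs}
\Big\|\int_\ell|aF|\Big\|_{L^2(d\ell)}\lesssim\sup_\ell\|a\|_{L^2(\ell)}\,\|F\|_{L^2((0,1)\times I)},
\end{equation}
and the supremum is $\lesssim1+\|\Gamma\|_{H^1}$ because $\nu\ne1$. Put
\[
\varepsilon_I=|I|^{1/2}+\|(\dot\chi,\chi_x)\|_{L^2((0,1)\times I)}+\|\chi_x(1,\cdot)\|_{L^2(I)}+\|f\|_{L^2(I)} .
\]
By \eqref{th}, $|\theta|\lesssim\|q\|$. Apart from the given data $2\sigma x$ and $f$, all factors $F$ and all boundary data therefore have $L^2$ norm $\lesssim\varepsilon_I(1+\sup|\theta|)\sup_I\|u\|$. They are smooth in $(u,{\bf c})$, with derivatives bounded on bounded sets, and their Lipschitz constant in $u$ is $\lesssim\varepsilon_I(1+\sup_I\|u\|)$.

Split $[0,T]$ into intervals on which $\varepsilon_I$ is small. Their number depends only on $T$, $\|{\bf c}\|$ and the smallness required. The contraction principle on these intervals gives local existence, the continuation criterion and (ii). It gives (iii) after $\|P\|_{L^2((0,1)\times I)}$ is added to $\varepsilon_I$.

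If $\Gamma=0$, we may absorb $V_0$ in $f$ and take $\sigma=0$. For $t\le1$ the characteristics give $\|y(1,\cdot)\|_{L^2(0,t)}\lesssim E(u_0)^{1/2}+\|f\|_{L^2}+\int_0^tE$. Hence \eqref{en} yields $E(u(t))\le C+C\int_0^t(1+|f|)E$, and the solution is global.
\end{proof}

Let $\mc T[z,f]$ be the solution with initial state $z$ of the decoupled system
\[
\dot p=\nu q_x,\quad \dot q=\nu p_x,\quad p(0)=q(1)=0;\qquad \dot y=e_x,\quad \dot e=y_x,\quad y(0)=0,\quad e(1)=-f .
\]
Its axial part is exactly controllable in any time $T\ge2$, by d'Alembert's formula. Its bending part is a unitary group $\mc T(t)$ on $\BB$, and
\begin{equation}\label{per}
\mc T(\tau)=I,\qquad \tau=4/\nu .
\end{equation}

Differentiate \eqref{pq}-\eqref{th} with respect to $\Gamma$ at $\Gamma=0$, along a solution with bending part $b(\cdot)$. The sources and boundary data that contain $\dot\chi$ or $\chi_x$ explicitly are bilinear in $(b,\Gamma)$. Let $\mc L_T(b,\Gamma)$ be the response of the decoupled system to them at time $T$. By \eqref{cs}, $\mc L_T:C([0,T];\BB)\times H^1_0\to\BB$ is a bounded bilinear map.

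\begin{lem}\label{cp}
\begin{itemize}
\item[(a)] Let the solution $u$ with data $(u_0,\sigma,f,\Gamma)$ exist on $[0,T]$, and let $z_k\wto0$ in $\HH$, $f_k\wto0$ in $L^2$. For large $k$ the solution $u_k$ with data $(u_0+z_k,\sigma,f+f_k,\Gamma)$ exists on $[0,T]$. Moreover $\theta_k\to\theta$ uniformly, and $u_k-u-\mc T[z_k,f_k]\to0$ in $C([0,T];\HH)$.
\item[(b)] Let $u_k$ be a bounded sequence of free solutions with the same $\sigma$, and let $\Gamma_k$ be bounded in $H^1_0$. The derivative of $b_k(T)$ with respect to $\Gamma$ in the direction $\Gamma_k$ differs from $\mc L_T(b_k,\Gamma_k)$ by a precompact sequence. The same holds for the linear system with potential $P=\sigma U$.
\end{itemize}
\end{lem}
\begin{proof}
We use one compactness fact. Let the invariant with speed $c$ be driven by $ag_k$, where $a$ is a fixed continuous function or, if $c=\pm\nu$, one of $\dot\chi,\chi_x$. Suppose that $g_k$ is bounded in $L^2(\Pi)$ and $(\partial_x+\lambda\partial_t)g_k$ is bounded in $L^1(\Pi)$ for some $\lambda\ne1/c$. Then the responses are precompact in $C([0,T];\HH)$.

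Indeed, by \eqref{cs} we may assume that $a\in C_c^\infty(\Pi)$. The integrals $G_k(\xi,t)=\int_0^t(ag_k)(\xi+cs,s)\,ds$ are bounded in $C^{1/2}_tL^2_\xi$, and $(1-\lambda c)\partial_\xi G_k+\lambda\partial_tG_k$ is bounded in $L^\infty_tL^1_\xi$. Their mollifications in $t$ thus have bounded variation in $\xi$. So $G_k$ is precompact in $C_tL^2_\xi$, and the responses are obtained from $G_k$ by translations and reflections.

(a) Suppose first that $u_k$ is bounded on $[0,T]$. Then $\theta_k$ is bounded in $L^\infty_tH^1_x\cap H^1_tL^2_x$, so $\theta_k\to\theta_*$ uniformly along a subsequence. By the Aubin-Lions lemma, $Kp_k$ is precompact in $L^2(\Pi)$ for every compact operator $K$ on $L^2(0,1)$, such as $JM^{-1}$ or $M^{-1}-I$. Up to terms with precompact responses, the only boundary datum is therefore $f_k$, and the sources are
\[
-(e_k+f_k)\theta_*-(\dot\chi\pm\nu\chi_x)(p_k\mp q_k)\quad\text{for }p\pm q,\qquad\qquad \theta_*p_k\quad\text{for }e\pm y .
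\]
No invariant is driven by itself, and $\partial_xf_k=0$, so the compactness fact applies. Thus $u_k-\mc T[z_k,f_k]$ is precompact. In every product one factor converges strongly, so each limit solves the problem for $u$, and equals $u$. Now apply this argument on the interval where $|\theta_k|\le\sup|\theta|+1$. There $u_k$ is bounded and $\theta_k$ is equicontinuous, so the interval is $[0,T]$ for large $k$.

(b) The variations $\delta u_k$ are bounded by Lemma \ref{wp}, and $\delta\theta_k$ is precompact in $C(\overline\Pi)$. The terms not included in $\mc L_T$ are $\theta_k\,\delta e_k$, $e_k\,\delta\theta_k$, and compact operators applied to $\delta p_k$. They are treated as in (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
Part (a) follows from Lemma \ref{wp}(iii). By Lemma \ref{cp}(a) with $z_k=0$, the bending parts reached in time at most $R$ with $\|V\|_{L^2}\le R$ form a precompact set. This gives (b). For (c), take $z_k=(0,q_k,0,0)\wto0$ of energy $E_*$. For any weakly convergent sequence of voltages, the bending part at time $T$ is $\mc T(T)z_k+o(1)$. Its energy tends to $E_*$, because $M^{-1}-I$ is compact.
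\end{proof}

\section{The linear beam under tension}\label{S4}
Let $A_\sigma=-\nu^2\partial_x^2+\sigma U$ with the conditions $\phi(0)=\phi'(1)=0$, and let
\[
A_\sigma\phi_j=\lambda_jM\phi_j,\qquad \langle M\phi_j,\phi_k\rangle=\delta_{jk},\qquad \omega_j=\sqrt{\lambda_j}.
\]
If $\theta(0)=0$, then $\|\theta\|_\infty^2\le2\|\theta\|\|\theta_x\|$. Also $\|\theta\|^2\le l\|\theta\|^2_\infty+2Q/l$ for all $l>0$, since $U\ge1-x$. Hence
\begin{equation}\label{GN}
\|\theta\|^3\le16\,Q\|\theta_x\|,\qquad \int_0^1\theta^4dx\le32\,Q\|\theta_x\|^2 .
\end{equation}
We use Ingham's inequality \cite{Ingham} in the following form. If the real numbers $\Omega_k$ are separated by $\gamma$ and $|I|\ge4\pi/\gamma$, then $|I|^{-1}\int_I|\sum a_k\ex^{i\Omega_kt}|^2dt$ is comparable to $\sum|a_k|^2$, with absolute constants.

\subsection{Large tension}
\begin{lem}\label{big}
Order the eigenvalues increasingly, with multiplicity. For large $\sigma$, uniformly in $k$,
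\[
\text{\rm(i)}\ \ \omega_k\gtrsim(\sigma k)^{1/3},\qquad \text{\rm(ii)}\ \ \omega_{k+1}-\omega_k\gtrsim\sigma^{-1/6}.
\]
Moreover, {\rm(iii)} $\sum_k\|J\phi_k\|^4\to0$ as $\sigma\to\infty$.
\end{lem}
\begin{proof}
(i) We have $M\le1+\kappa$ and $U\ge1-x$. By the min-max principle, $(1+\kappa)\lambda_k$ is at least the $k$-th Neumann eigenvalue of $-\nu^2\partial_z^2+\sigma z$ on the half-line. That eigenvalue is comparable to $(\sigma k)^{2/3}$.

(ii) Let $\lambda=\lambda_{k+1}$. Choose a combination $g$ of $\phi_k,\phi_{k+1}$ with $g(1)=0$ and $\langle Mg,g\rangle=1$, and put $r=(A_\sigma-\lambda M)g$. Since $\|r\|\lesssim\lambda_{k+1}-\lambda_k$, it suffices to prove that
\begin{equation}\label{goal}
\lambda\lesssim\sigma^{1/3}\|r\|^2 .
\end{equation}
Let $W=Jg$, $S=J^*W$, $\eta=2\|r\|\|g'\|$, and
\[
\mc E=\nu^2g'^2+(\lambda-\sigma U)g^2+2\lambda\kappa Sg+\lambda\kappa W^2 .
\]
The equation for $g$ gives
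\[
\mc E'=2\sigma xg^2-2rg',\qquad \int_0^1\mc E\,dx=2\nu^2\|g'\|^2+2\lambda\kappa\|W\|^2-\langle r,g\rangle .
\]
Since $\mc E(0)\ge0$, $\mc E(1)=\lambda\kappa W(1)^2$ and $\|g\|\le\|g'\|$, we obtain
\begin{equation}\label{mult}
\max\mc E\le\lambda\kappa W(1)^2+\eta,\qquad \|g'\|^2+\sigma\int_0^1xg^2dx\lesssim\lambda W(1)^2+\eta .
\end{equation}

Suppose that $\lambda\le\delta\sigma$, where $\delta$ is a small constant. Then $\int Ug^2\le\delta$, so $\int xg^2\ge(1+\kappa)^{-1}-\delta$. As $W(1)^2\le1$, \eqref{mult} gives $\sigma\lesssim\eta\lesssim\|r\|\sqrt\lambda$, and \eqref{goal} follows.

Suppose now that $\lambda\ge\delta\sigma$. We claim that $\lambda W(1)^2\lesssim\eta+\|r\|^2$. Otherwise, after rescaling $g$, there is a sequence with $\sigma\to\infty$, $\sigma/\lambda\to s$, $W(1)=1$ and $\eta+\|r\|^2=o(\lambda)$. The maximum of $W^2$ is attained at a zero of $g$, where $\lambda\kappa W^2\le\mc E$. Hence $\max W^2\le1+o(1)$. On $[1-\delta/4,1]$ we have $\lambda-\sigma U\ge\lambda/2$, so \eqref{mult} bounds $g$ there. Dividing the equation by $\lambda$, we find a uniform limit $W_*$ on this interval with
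\[
(1-sU)W_*'=-\kappa\int_x^1W_*,\qquad W_*(1)=1 .
\]
Thus $W_*>1$ just to the left of $x=1$, a contradiction.

The claim and \eqref{mult} give $\|g'\|^2+\sigma\int xg^2\lesssim\|r\|^2$. Take $l=\sigma^{-1/3}$ in the inequality $\|g\|^2\le l^2\|g'\|^2+l^{-1}\int xg^2$ to get $\sigma^{2/3}\lesssim\|r\|^2$. Finally $\lambda\le\nu^2\|g'\|^2+\sigma+\|r\|$, which proves \eqref{goal}.

(iii) Since $J$ is Hilbert-Schmidt, $\sum\|J\phi_k\|^2\le1/2$. So it suffices to show that every weak limit $\phi$ of normalized eigenfunctions, as $\sigma\to\infty$, vanishes. Divide the eigenvalue equation by $\sigma+\lambda$ and put $S=J^*J\phi$. In the limit,
\[
(l-sU)\phi+l\kappa S=0,\qquad S''=-\phi,\qquad l,s\ge0,\quad l+s=1 .
\]
If $l=0$, then $\phi=0$. If $l\ge s$, multiplication by $\phi$ gives $J\phi=0$. Otherwise $l-sU=s(x^2-x_*^2)$ with $0<x_*<1$, and $S(x_*)=0$ because $\phi\in L^2$. On $(x_*,1)$ we have $SS''\ge0$ and $S(1)=0$, so $S=0$ there. On $(0,x_*)$ we then have $|S''(x)|\lesssim|S(x)|/(x_*-x)\le\max_{[x,x_*]}|S'|$ and $S'(x_*)=0$. Gronwall's lemma gives $S=0$.
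\end{proof}

\subsection{Generic tension}
Define the coupling coefficients
\[
c_{jk}(\Omega)=\int_0^1(\cos\Omega x-\cos\Omega)\,\phi_j\phi_k\,dx .
\]
We call $\sigma$ \emph{generic} if all $\lambda_j$ are positive and
\begin{itemize}
\item[(G1)] no nontrivial finite integer combination of the $\omega_j$ lies in $\pi\mathbb Z\cup\frac{\nu\pi}2\mathbb Z$;
\item[(G2)] $\phi_j(1)\ne0$ and $c_{jk}(\omega_j+\omega_k)\ne0$ for all $j,k$.
\end{itemize}

\begin{lem}\label{gene}
There is $\bar\sigma<0$ such that all $\sigma>\bar\sigma$ outside a countable set are generic. For $\sigma$ slightly below $\bar\sigma$, one eigenvalue is negative and all the others are positive.
\end{lem}
\begin{proof}
For the inner product $\langle M\cdot,\cdot\rangle$, the operators $M^{-1}A_\sigma$ form a self-adjoint analytic family with fixed domain and compact resolvent. Hence a complete system of eigenpairs can be labelled to be analytic in $\sigma\in\mathbb R$ \cite[Theorem VII.3.9]{Kato}. We have $\lambda_j'=\int U\phi_j^2>0$.

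If $\lambda_j\ge0$ for all $\sigma\le0$, then $\|\phi_j'\|^2\lesssim1+|\sigma|\lambda_j'$ there, and \eqref{GN} gives $\lambda_j'\gtrsim(1+|\sigma|)^{-1/3}$. This is not integrable, a contradiction. So $\lambda_j$ has exactly one zero $\sigma_j<0$, and it is simple. The $\sigma_j$ are distinct because $\dim\ker A_\sigma\le1$, and only finitely many exceed a given number. Put $\bar\sigma=\max\sigma_j$. The last assertion follows.

By analyticity, it remains to show that none of the countably many conditions fails identically on $(\bar\sigma,\infty)$. If a nontrivial combination of the $\omega_j$ were constant, consider its term with the largest $\sigma_j$. At $\sigma_j$ this term has a square root singularity and the others are analytic, which is impossible. This settles (G1).

For (G2), let $\sigma\to\infty$, $l=(\nu^2/2\sigma)^{1/3}$ and $x=1-lz$. By Lemma \ref{big}(ii) the branches eventually keep their order. The form of $l^2\nu^{-2}A_\sigma$ becomes $\int_0^{1/l}\varphi'^2+z(1-lz/2)\varphi^2\,dz$. Sets on which it is bounded are precompact in $L^2(0,\infty)$, and $\|J\phi\|\to0$ on them. By the min-max principle, $l^2\lambda_j/\nu^2\to\alpha_j$, and $\sqrt l\,\phi_j\to\varphi_j$ in $L^2$ and locally uniformly, up to signs. Here
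\[
-\varphi_j''+z\varphi_j=\alpha_j\varphi_j,\qquad\varphi_j'(0)=0,
\]
and the $\alpha_j>0$ are distinct. As $\varphi_j(0)\ne0$, we have $\phi_j(1)\not\equiv0$. With $\Omega=\omega_j+\omega_k$,
\[
c_{jk}(\Omega)=\operatorname{Re}\Big[\ex^{-i\Omega}\int_0^\infty(\ex^{i\zeta_0z}-1)\varphi_j\varphi_k\,dz\Big]+o(1),\qquad \zeta_0=\nu(\sqrt{\alpha_j}+\sqrt{\alpha_k}).
\]
Since $\Omega\to\infty$ continuously, we only need the integral to be nonzero. For $j=k$ its real part is negative.

For $j\ne k$ it is a nonzero multiple of $Y(\zeta_0)$, where $Y(\zeta)=\sqrt\zeta\int_0^\infty\ex^{i\zeta z}P\,dz$ and $P=\varphi_j\varphi_k/(\varphi_j\varphi_k)(0)$. Put $s=\alpha_j+\alpha_k$ and $X_\pm=(\sqrt{\alpha_j}\pm\sqrt{\alpha_k})^2$. Differentiation gives
\[
P'''=(4z-2s)P'+2P-(\alpha_j-\alpha_k)^2\int_0^zP,\qquad [P,P',P''](0)=[1,0,-s].
\]
The Fourier transform of this equation is $Y'+i\Theta'Y=-a\Theta'$, where
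\[
\Theta'=\frac{(\zeta^2-X_+)(\zeta^2-X_-)}{4\zeta^2},\qquad a=\frac{\zeta^{3/2}}2\Big(\frac1{\zeta^2-X_+}+\frac1{\zeta^2-X_-}\Big).
\]
Because $\nu>1$, we have $\zeta_0^2>X_+$. So on $[\zeta_0,\infty)$, $\Theta$ increases to infinity and $a$ decreases strictly to zero. Since $Y(\infty)=0$,
\[
\operatorname{Im}Y(\zeta_0)=\int_{\zeta_0}^\infty a\,\sin\big(\Theta-\Theta(\zeta_0)\big)\,\Theta'\,d\zeta>0 .\qedhere
\]
\end{proof}

\section{Controllability results for small amplitudes}\label{S5}
Define $[b,b']=\langle p,\theta'\rangle-\langle p',\theta\rangle$, where the prime labels a second bending state. Two solutions of \eqref{pq} with the same $\Gamma$ and with potentials $P,P'$ satisfy
\begin{equation}\label{sym}
[b,b'](t)-[b,b'](0)=\int_0^t\!\!\int_0^1(P'-P)\,\theta\theta'\,dx\,dt .
\end{equation}
This follows from \eqref{be} for smooth $\Gamma$, and by density in general. For states with $\chi=0$, let $|b|_0=\sup\{[b,b']:\|b'\|\le1\}$. This norm is equivalent to $\|\theta\|+\|J^*p\|$, and $b_k\wto0$ implies $|b_k|_0\to0$.

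\subsection{The linearized system}
A solution of $M\ddot\theta+A_\sigma\theta=0$ is called a \emph{linear solution}. For a linear solution with initial state $b$, let $L_b\Gamma$ be the derivative of the state at time $T$ of \eqref{pq}, with potential $\sigma U$, with respect to $\Gamma$ at $\Gamma=0$.

\begin{lem}\label{onto}
If $\sigma$ is generic and $b\ne0$, then $L_b:H^1_0(2,T-2)\to\BB$ is onto for all large $T$.
\end{lem}
\begin{proof}
\emph{Step 1: high modes.} Since $\phi_k\wto0$, we have $J\phi_k\to0$ uniformly. The function $\xi=M\phi_k$ solves $\nu^2\xi''+\omega_k^2\xi=(\sigma U-\nu^2\kappa)\phi_k$ with $\xi'(1)=o(1)$. Hence, uniformly in $x$,
\[
\phi_k(x)=\phi_k(1)\cos\big(\omega_k(1-x)/\nu\big)+o(1),\qquad|\phi_k(1)|\to\sqrt2 .
\]
By $\phi_k(0)=0$ and orthogonality, the large $\omega_k$ lie within $o(1)$ of distinct points of $\nu\pi(\mathbb Z+\frac12)$.

Fix $j$. Let $\Omega=\Omega_\pm=\omega_k\pm\omega_j$ and $g=\phi_j\cos\Omega x$. Testing the equation for $\phi_k$ with $g$ gives
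\[
(\nu^2\Omega^2-\omega_k^2)\langle g,\phi_k\rangle=\nu^2\Omega\,\phi_j(1)\phi_k(1)\sin\Omega-2\nu^2\Omega\langle\phi_j'\sin\Omega x,\phi_k\rangle+\kappa\omega_k^2\langle Jg,J\phi_k\rangle+O(1).
\]
The second term on the right is $o(\Omega)$ because $\nu\ne1$. The third is $o(\Omega)$ because $Jg=O(1/\Omega)$. Thus
\[
\omega_kc_{jk}(\Omega_\pm)=\mu\nu^2\phi_j(1)\phi_k(1)\sin\Omega_\pm-\omega_k\langle\phi_j,\phi_k\rangle\cos\Omega_\pm+o(1).
\]
We eliminate $\omega_k\langle\phi_j,\phi_k\rangle$ from these two relations. By (G1), $\sin(\Omega_+-\Omega_-)=\sin2\omega_j\ne0$. Together with (G2), this yields
\begin{equation}\label{low}
\inf_k\ \max_\pm\,|\Omega_\pm c_{jk}(\Omega_\pm)|>0 .
\end{equation}

\emph{Step 2: observability.} Put $\omega_{-l}=-\omega_l$ and $\phi_{-l}=\phi_l$. Write the linear solution issued from $b$, and a second real linear solution with state $b'$, as
\[
\theta=\sum_{l\ne0}a_l\ex^{i\omega_lt}\phi_l,\qquad\psi=\sum_{k\ne0}d_k\ex^{i\omega_kt}\phi_k .
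\]
Then $\|b\|\asymp\|\omega a\|_{\ell^2}$ and $|b'|_0\asymp\|d\|_{\ell^2}$. We have $[L_b\Gamma,b'(T)]=-\iint N_\Gamma\theta\psi=\int\Gamma'\,\mc O\,ds$, where
\[
\mc O(\theta,\psi)=\frac d{ds}\mc I(\theta\psi)=\sum_{l,k}2i(\omega_l+\omega_k)\,c_{lk}(\omega_l+\omega_k)\,a_ld_k\,\ex^{i(\omega_l+\omega_k)s}.
\]
By duality, it suffices to show that $\min_{c\in\mathbb R}\|\mc O-c\|_{L^2(I)}\gtrsim\|d\|_{\ell^2}$ on $I=(2,T-2)$, for finite sums $\psi$.

On a unit interval, Lemma \ref{wp}(iii) bounds $\mc O$ modulo constants by $C\|b\||b'|_0$ in $L^2$. Its mean against a smooth bump has the same bound, by an integration by parts. So, for $|I|\ge1$,
\begin{equation}\label{up}
|I|^{-1/2}\|\mc O(\theta,\psi)\|_{L^2(I)}\lesssim\|\omega a\|_{\ell^2}\|d\|_{\ell^2}.
\end{equation}
Choose $j>0$ with $a_j\ne0$, and let $\theta^K$ be the part of $\theta$ with $|l|\le K$, where $K\ge j$. By Step 1 and (G1), the frequencies of $\mc O(\theta^K,\psi)$ form, together with $0$, a separated set. By (G1), the coefficient at $2\omega_j$ is a fixed nonzero multiple of $a_jd_j$. For positive $k\ne j$, one of the coefficients at $\omega_k\pm\omega_j$ has modulus $\gtrsim|a_jd_k|-|a_kd_j|$, by \eqref{low}. Hence the coefficients at nonzero frequencies have $\ell^2$ norm at least $c_0\|d\|_{\ell^2}$, with $c_0$ independent of $K$.

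Choose $K$ so that the bound \eqref{up} for $\theta-\theta^K$ is small compared with $c_0\|d\|_{\ell^2}$. For large $T$, Ingham's inequality for $\mc O(\theta^K,\psi)-c$ then gives the required estimate.
\end{proof}

\subsection{Small states}
Let $\mathrm D_\epsilon(\sigma,b,\varrho)$ be the ball in $\HH$ with center $o_\sigma+\epsilon b$ and radius $\epsilon\varrho$. We write $(\sigma,b)\Rightarrow(\sigma',b')$ if there are $\varrho,T>0$ and an input $\sigma(\cdot)$ such that, for all small $\epsilon>0$, suitable $f,\Gamma$ steer any state of $\mathrm D_\epsilon(\sigma,b,\varrho)$ to any state of $\mathrm D_\epsilon(\sigma',b',\varrho)$ in time $T$.

\begin{prop}\label{small}
We have $(\sigma,b)\Rightarrow(\sigma',b')$ for all $\sigma,\sigma'\in\mathbb R$ and all nonzero $b,b'\in\BB$. If $\sigma=\sigma'$ is generic, one can take $\sigma(\cdot)\equiv\sigma$.
\end{prop}
\begin{proof}
The relation is transitive, and open in $(b,b')$. Along a flat trajectory between two equilibria, the flow is a local diffeomorphism whose derivative decouples the bending and axial parts. So the relation may be composed, on either side, with the bending propagator of such a trajectory.

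Let $\sigma$ be generic, and let $b(t)$ be the linear solution issued from $b$. Write the state at time $T$ with data $(o_\sigma+\epsilon z,\sigma,\epsilon f,\Gamma)$ as $o_\sigma+\epsilon\Psi(\epsilon,z,f,\Gamma)$. The map $\Psi$ is smooth up to $\epsilon=0$, because $o_\sigma$ is an equilibrium for every $\Gamma$. At $\epsilon=0$ its bending part solves \eqref{pq} with potential $\sigma U$, and its axial part is that of $\mc T[z,f]$. By Lemma \ref{onto}, its derivative in $(f,\Gamma)$ at $(0,b,0,0)$ is onto for large $T$. The implicit function theorem gives $(\sigma,b)\Rightarrow(\sigma,b(T))$.

The linear flow is almost periodic, and it is isometric for an equivalent norm. Hence at some later time it carries a given ball around $b(T)$ over a neighborhood of $b$. Therefore any two points near $b$ are related. Since $\BB\setminus\{0\}$ is connected, all its points are related. Finally, any two equilibria $o_\sigma$ are joined by a flat trajectory, which gives the general case.
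\end{proof}

By Lemma \ref{gene} we can fix $\sigma_*>0$ such that both $\pm\sigma_*$ are generic. Let $b_0$ be the bending state with $\theta=\phi_1$, $\dot\theta=0$ at tension $\sigma_*$, and let ${\bf p}_\epsilon=o_{\sigma_*}+\epsilon b_0$. By Proposition \ref{small}, the states ${\bf p}_\epsilon$ with small $\epsilon>0$ can all be steered to one another. Let $\mc S$ be the set of states that can be steered to them. For all $\sigma$ and all $b\ne0$ there is $\varrho>0$ such that
\begin{equation}\label{inS}
\mathrm D_\epsilon(\sigma,b,\varrho)\subset\mc S\qquad\text{for all small }\epsilon .
\end{equation}

\subsection{High frequency vibrations of arbitrary energy}
\begin{prop}\label{open}
If $u_k\wto u\in\mc S$, then $u_k\in\mc S$ for large $k$.
\end{prop}
\begin{proof}
Call a sequence \emph{bad} if its terms are not in $\mc S$ but it converges weakly to a point of $\mc S$. Its \emph{size} is $d=\limsup\|b_k-b\|$, where $b_k$ and $b$ are the bending parts of the terms and of the limit. We show that the size can be lowered repeatedly by a fixed amount, which is absurd.

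Let $b^0(t)$ be the linear solution issued from $b_0$. By (G1), the linear solution $b^1=b^0-b^0(\cdot+\tau)$ is nonzero, with $\tau$ as in \eqref{per}. Fix $T$ such that $L_{b^1(0)}$ has a bounded right inverse $\mc R$. On $[0,T+\tau]$, the free solution $\bar u$ issued from ${\bf p}_\epsilon$ is $o_{\sigma_*}+\epsilon b^0+O(\epsilon^2)$. By \eqref{inS}, for small $\epsilon$ the set $\mc S$ contains balls of some radius $d_0=d_0(\epsilon)$ around ${\bf p}_\epsilon$ and $\bar u(T+\tau)$.

Given a bad sequence of size $d\le R$, steer its limit to ${\bf p}_\epsilon$ in a time at least $2$. Add inputs $f_k\wto0$ that bring the axial part of $\mc T[u_k-u,f_k]$ to rest. Lemma \ref{cp}(a) produces a bad sequence ${\bf p}_\epsilon+z_k+o(1)$, with $z_k\in\BB$, $z_k\wto0$ and $\limsup\|z_k\|=d$. In particular $d\ge d_0$.

The free solutions issued from these states have bending parts $b_k(t)=\bar b(t)+\mc T(t)z_k+o(1)$. By \eqref{per},
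\[
b_k-b_k(\cdot+\tau)=\epsilon b^1+O(\epsilon^2)+o(1)\qquad\text{in }C([0,T];\BB).
\]
Let $\Gamma_k=-\mc R\mc T(T)z_k$ and $\tilde\Gamma_k=\Gamma_k-\Gamma_k(\cdot-\tau)$. By \eqref{per} and Lemma \ref{cp}(b), modulo precompact sequences,
\[
\mc L_{T+\tau}(b_k,\tilde\Gamma_k)=\mc L_T\big(b_k-b_k(\cdot+\tau),\Gamma_k\big)=-\epsilon\,\mc T(T)z_k+O(\epsilon^2d).
\]
The implied constant is independent of $\epsilon$ and $R$. Fix $\epsilon$ so small that the last term is at most $\epsilon d/2$.

Now apply the input $\eta\tilde\Gamma_k$ on $[0,T+\tau]$, with $\eta>0$ small. By Taylor's formula and Lemmas \ref{wp}(ii) and \ref{cp}(b), the final bending part is $(1-\eta\epsilon)\mc T(T)z_k$, plus a precompact sequence, plus an error of norm at most $\eta\epsilon d/2+C_R\eta^2$. Weak limits of the final states lie within $C_R\eta$ of $\bar u(T+\tau)$. If $\eta=\eta(R)$ is small, a subsequence is therefore bad, with size at most $d-\eta\epsilon d_0/4$.
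\end{proof}

\begin{prop}\label{flat}
If bent states $u_k$ converge weakly to a flat state, then some $u_k$ belongs to $\mc S$.
\end{prop}
\begin{proof}
Steering as in the last proof, we may assume that $b_k\wto0$ and that the axial parts converge strongly to that of $o_{\sigma_*}$. Then $r_k=|b_k|_0$ is positive and tends to zero. By Lemma \ref{gene}, fix $\hat\sigma$ with one negative eigenvalue $-\beta^2$, $\beta>0$, and all others positive. Let $b_\pm$ be the initial states of the corresponding linear solutions $\ex^{\pm\beta t}\phi$.

\emph{Step 1: exciting the buckling mode.} Let $\bar u$ be a flat trajectory that rests at $o_{\sigma_*}$ for a long time $T$ and then moves to $o_{\hat\sigma}$ in time $2$. Solve \eqref{pq} backwards from $b_-$, with the potential of $\bar u$ and with $\Gamma$ in the unit ball of $H^1_0(2,T-2)$. By Lemma \ref{onto} and reversibility, the initial values $b'_\Gamma(0)$ cover a ball. So we can choose $\Gamma_k$ with $|[b_k,b'_{\Gamma_k}(0)]|\gtrsim r_k$.

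Apply the inputs of $\bar u$, together with $\Gamma_k$, to $u_k$. As long as $\|e_k-\bar e\|\le1$, Lemma \ref{wp}(iii) bounds $\|b_k(t)\|$. Pairing with backward solutions for the same potential in \eqref{sym} gives $\|\theta_k(t)\|\lesssim r_k$. Hence $\|\theta_k\|_\infty\lesssim r_k^{1/2}$, the source $\theta_k\dot\theta_k$ in \eqref{ax} tends to zero in $L^2$, and the axial part converges strongly to that of $\bar u$. So these bounds hold up to time $T+2$ for large $k$. At that time \eqref{sym} gives
\begin{equation}\label{seed}
|b_k|_0\lesssim r_k\lesssim|[b_k,b_-]|,\qquad\|b_k\|\lesssim1 .
\end{equation}

\emph{Step 2: growth.} Reset the time to zero and let the states evolve freely at tension $\hat\sigma$. Drop the index $k$. Write $b=\xi b_++b^\perp$ with $[b^\perp,b_-]=0$, and let $a=\|(n,y)\|$. The linear flow of $b^\perp$ is bounded for $t\ge0$ in both norms, and the perturbation is $n\theta$. Therefore
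\begin{gather*}
|\dot\xi-\beta\xi|\lesssim a|b|_0,\qquad |b^\perp(t)|_0\lesssim|b^\perp(0)|_0+\int_0^ta|b|_0,\qquad\|\theta\|_\infty^2\lesssim|b|_0\|b\|,\\
\|b^\perp(t)\|\lesssim\|b^\perp(0)\|+\int_0^ta\|\theta\|_\infty,\qquad a(t)\le a(0)+\int_0^t\|\theta\|_\infty\|b\| .
\end{gather*}
Suppose that $|b|_0\le C_1|\xi|$, $\|b\|\le C_1$ and $a\le\delta$ on $[0,t]$, with $C_1\delta$ small. Then $\beta/2\le\dot\xi/\xi\le2\beta$. With \eqref{seed}, this gives
\[
|b|_0\le C|\xi|,\qquad\|b\|\le C(1+|\xi|),\qquad a\le a(0)+CC_1^2|\xi|^{1/2},
\]
where $C$ is independent of $C_1$ and $k$. Choose $C_1>2C$, then $\delta$, and then a small $\xi_*>0$. Since $a(0)\to0$ and $0\ne\xi(0)\to0$, the assumed bounds persist until a time $t_k\to\infty$ at which $|\xi|=\xi_*$.

\emph{Step 3: the limit.} By Lemma \ref{cp}(a), a subsequence of $u_k(t_k+t)$ converges weakly, for each $t\le0$, to a free solution $u_\infty(t)$. For this solution $\xi\ne0$, $\dot\xi/\xi\ge\beta/2$, $|b|_0\lesssim|\xi|$, $\|b\|\lesssim1$ and $a\lesssim|\xi|^{1/2}$. Let the initial time tend to $-\infty$ in Duhamel's formula for $b^\perp$. The homogeneous term tends to zero in $|\cdot|_0$, so
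\[
\|b^\perp(t)\|\lesssim\int_{-\infty}^ta\|b\|\lesssim|\xi(t)|^{1/2}\sup_{s\le t}\|b(s)\| .
\]
As $t\to-\infty$ this gives $\|b^\perp\|=O(|\xi|^{3/2})$, and then $a\lesssim\int_{-\infty}^t\|b\|^2=O(\xi^2)$. Thus $u_\infty(t)=o_{\hat\sigma}+\xi(t)(b_++o(1))$, which lies in $\mc S$ for very negative $t$ by \eqref{inS}. Proposition \ref{open} completes the proof.
\end{proof}

\section{Controllability results for large amplitudes}\label{S6}
Let $\mc K$ be the set of bent states that are not in $\mc S$. By Propositions \ref{open} and \ref{flat}, it is sequentially weakly closed. By Lemma \ref{wp}(iii), every state reached from $\mc K$ is in $\mc K$. We assume that $\mc K\ne\emptyset$ and derive a contradiction. For $\sigma\ge1$, $E_\sigma$ is coercive and weakly lower semicontinuous, so
\[
m=m(\sigma)=\min_{\mc K}E_\sigma
\]
is attained.

\subsection{Motions whose energy cannot be lowered}
Define
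\[
F(t)=\|\theta\|^2,\qquad F_1(t)=\langle M^{-1}\theta,\theta\rangle,\qquad D(s)=\int_0^1\big[\theta^2(x,s-x)+\theta^2(x,s+x)\big]dx .
\]

\begin{lem}\label{min}
For each $\sigma\ge1$ there is a free solution $u:\mathbb R\to\mc K$ with $E_\sigma=m$, such that $D$ and $F_1$ are constant and
\begin{equation}\label{inv}
y(1,t)=-\int_0^1\theta\dot\theta\,dx,\qquad F(t-1)+F(t+1)=D(t) .
\end{equation}
\end{lem}
\begin{proof}
The set of minimizers is weakly compact, and it is forward invariant under the free flow. By Lemma \ref{cp}(a), weak limits of time translates give free solutions on $\mathbb R$ with values in this set. Let $u$ be any such solution. No input, started at any time, lowers its energy.

\emph{First order conditions.} Use small multiples, of either sign, of smooth $f$ and $\Gamma$ in \eqref{en}. This gives the first identity in \eqref{inv}, and $(\mc I\theta^2)'''=0$. The function $\mc I\theta^2$ is bounded and has time average zero, so it vanishes. This is the second identity.

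\emph{Second order conditions.} For $a\in C_c^\infty(2,T-2)$ and small $\eta$, use $f=0$ and
\[
\Gamma_k(s)=\sqrt2\,\eta\,a(s)\,\frac{\sin2\pi ks}{2\pi k}.
\]
By Lemma \ref{wp}(ii) the solutions $u_k$ stay within $O(\eta)$ of $u$. A subsequence converges weakly to some $u^\eta$, with $\theta_k\to\theta^\eta$ uniformly and $u^\eta(T)\in\mc K$.

We pass to the limit in \eqref{pq}. Here $\chi\to0$ uniformly, while $\dot\chi,\chi_x$ are uniformly bounded and weakly null. The boundary value $q_k(1)$ is weakly null too. The products of $\dot\chi$ or $\chi_x$ with $p_k\pm q_k$ tend to zero weakly. Indeed, each of $\Gamma_k'(t\pm x)$, $\Gamma_k'(t\pm1)$ is the derivative along the bending characteristics of a function that tends to zero uniformly, and we can integrate by parts. Put $a_\pm=a(t\pm x)$ and $a_0=a(t+1)+a(t-1)$. Then
\[
\chi_x^2\wto\eta^2\mu^2(a_+^2+a_-^2),\qquad \dot\chi M^{-1}(\dot\chi\theta_k)\wto\eta^2\big[\mu^2(a_+^2+a_-^2)+a_0^2M^{-1}\big]\theta^\eta ,
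\]
because the compact operator $M^{-1}-I$ sends the terms that oscillate in $x$ to zero. Since $(\nu^2-1)\mu^2=\mu$, the limit satisfies \eqref{ax} and
\[
M\ddot\theta^\eta-\nu^2\theta^\eta_{xx}+e^\eta\theta^\eta=\eta^2\big[\mu(a_+^2+a_-^2)-a_0^2M^{-1}\big]\theta^\eta,
\]
with the original boundary conditions. The work of the right-hand side is $E_\sigma(u^\eta(T))-m\ge0$. Divide by $\eta^2$ and let $\eta\to0$. This gives $\mu\int a^2D'\ge\int a_0^2F_1'$. By \eqref{inv}, this means that
\begin{equation}\label{sec}
\int a^2Y'\,ds\ge2\int a(t+1)a(t-1)F_1'(t)\,dt,\qquad Y(s)=\sum_\pm(\mu F-F_1)(s\pm1).
\end{equation}
As the starting time is arbitrary, \eqref{sec} holds for all $a\in C_c^\infty(\mathbb R)$.

Taking $a$ with short support shows that the bounded function $Y$ is nondecreasing. Replace $u$ by a weak limit of its translates to $+\infty$. Then $Y$ is constant, and all the conclusions above still hold. In \eqref{sec} take two narrow bumps at distance $2$, with equal and with opposite signs. This gives $F_1'=0$. Then $D$ is constant, since $Y=\mu D-2F_1$.
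\end{proof}

\begin{lem}\label{gro}
There is a sequence $\sigma\to\infty$ along which $m\lesssim\sigma^{1/2}$ and the solutions of Lemma \ref{min} satisfy $D=o(\sigma^{-1/6})$.
\end{lem}
\begin{proof}
A bar denotes the long time average, taken along a sequence of times for which all the averages below exist. Let $X=\overline{\|\theta_x\|^2}$. For a fixed state,
\[
E_{\sigma+s}=E_\sigma+s\big(Q-\langle U,n\rangle\big)+\tfrac12s^2\|U\|^2 .
\]
So $m(\sigma)-\frac12\sigma^2\|U\|^2$ is concave, and $m$ is continuous on $(1,\infty)$. Also $\langle U,n\rangle=-\frac d{dt}\langle y,JU\rangle$ has average zero. Hence the right derivative satisfies $m'\le\overline Q$.

The time derivatives of the bounded functions $\langle y,J(n-\frac12\theta^2)\rangle$ and $\langle M\dot\theta,\theta\rangle$ have average zero. This gives
\[
\overline{\|y\|^2}=\overline{\|n\|^2}-\tfrac12\overline{\langle n,\theta^2\rangle},\qquad
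\overline{\langle M\dot\theta,\dot\theta\rangle}=\nu^2X+2\sigma\overline Q+\overline{\langle n,\theta^2\rangle}.
\]
Insert these in the energy, and use $n^2+\frac14n\theta^2\ge-\theta^4/64$, \eqref{GN} and $Q\le m/\sigma$:
\begin{equation}\label{vir}
m=\nu^2X+2\sigma\overline Q+\overline{\|n\|^2}+\tfrac14\overline{\langle n,\theta^2\rangle}\ \ge\ 2\sigma\overline Q+\Big(1-\frac m{2\sigma}\Big)X .
\end{equation}
The definition of $E_\sigma$ gives $\sigma\overline Q\le m-X/2$. In particular $m/\sigma$ is nonincreasing, hence bounded. Eliminating $X$ between this inequality and \eqref{vir} gives $\sigma\overline Q\le(1-c)m$ for some $c>0$. So $m=o(\sigma)$.

For large $\sigma$, \eqref{vir} now yields $(m/\sqrt\sigma)'\le-X/(4\sigma^{3/2})$. Therefore $m\lesssim\sqrt\sigma$. Since $m\ge0$, we must have $X=o(\sqrt\sigma)$ along a sequence. By \eqref{inv} and \eqref{GN},
\[
D=2\overline F\lesssim(m/\sigma)^{2/3}X^{1/3}=o(\sigma^{-1/6}).\qedhere
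\]
\end{proof}

\begin{prop}\label{empty}
Every bent state belongs to $\mc S$.
\end{prop}
\begin{proof}
Consider the solutions of Lemma \ref{min} along the sequence of Lemma \ref{gro}. Constants are independent of $\sigma$. Shift the time so that $F(0)\ge D/2$. By Lemma \ref{big}, we can choose $T\in4\mathbb N$, $T\asymp\sigma^{1/6}$, so that Ingham's inequality applies on $[0,T]$ to the frequencies $\{\pm\omega_k\}$ and to $\{0,\pm2\omega_k\}$.

\emph{Step 1: the nonlinear force.} The functions $n\pm y$ have derivative $\theta\dot\theta$ along the lines $\ell_s^\pm=\{t\pm x=s\}$. We have $\int_{\ell^\pm_s}\theta^2dx\le D$. At $x=1$ we have $n=0$, and $|y|\le\sqrt D\|\dot\theta\|$ by \eqref{inv}. Hence
\[
|n\pm y|^2\le2D\,g_\pm(s)\ \text{ on }\ell_s^\pm,\qquad g_\pm(s)=\|\dot\theta(s\mp1)\|^2+\int_{\ell_s^\pm}\dot\theta^2dx .
\]
Multiply by $\theta^2$, and integrate first along the lines and then in $s$. This gives $\iint_\Pi n^2\theta^2\lesssim D^2Tm$, so
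\begin{equation}\label{Del}
\Delta:=\int_0^T\|n\theta\|\,dt\lesssim TD\sqrt m .
\end{equation}

\emph{Step 2: comparison with a linear solution.} Since $M\ddot\theta+A_\sigma\theta=-n\theta$, on $[0,T]$ we have
\[
\theta=\theta^0+\sum r_k(t)\phi_k,\qquad\theta^0=\sum\operatorname{Re}(a_k\ex^{i\omega_kt})\phi_k,\qquad\|\omega r\|_{\ell^2}\le\Delta,\qquad\|\omega a\|_{\ell^2}^2\le2m,
\]
where $\theta^0$ has the same initial state as $\theta$. Let $Z=\|a\|_{\ell^4}$, which is positive because the state is bent. Let $B=\sqrt m\,\sigma^{-1/3}\lesssim\sigma^{-1/12}$. Splitting the sum at $k=K$ and using Lemma \ref{big}(i), we get, for all $K>0$,
\[
D\le2\|a\|_{\ell^2}^2\lesssim K^{1/2}Z^2+K^{-2/3}B^2 .
\]
Optimizing in $K$ gives $D^{7/8}\lesssim ZB^{3/4}$. By \eqref{Del} and Lemma \ref{gro},
\[
\sigma^{-1/3}\Delta\lesssim TD^{1/8}B^{7/4}Z=o\big(\sigma^{\frac16-\frac1{48}-\frac7{48}}\big)Z=o(Z).
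\]
Since $\|1/\omega\|_{\ell^4}\lesssim\sigma^{-1/3}$, it follows that $\|r\|_{\ell^2}=o(Z)$ and $\sum|a_kr_k|\le Z\|1/\omega\|_{\ell^4}\Delta=o(Z^2)$. Thus, uniformly on $[0,T]$,
\begin{equation}\label{osc}
\langle M\theta,\theta\rangle=\tfrac12\sum|a_k|^2+\tfrac12\operatorname{Re}\sum a_k^2\ex^{2i\omega_kt}+o(Z^2).
\end{equation}

\emph{Step 3: the left-hand side is almost constant.} The function $G=F-F_1=\langle(I-M^{-1})\theta,\theta\rangle$ is comparable to $\|J\theta\|^2$. By Lemma \ref{min}, $G(t-1)+G(t+1)$ is constant. So $\sup G$ is at most twice the mean of $G$ over $[0,T]$. Ingham's upper bound and Lemma \ref{big}(iii) give
\[
\sup G\lesssim\sum|a_k|^2\|J\phi_k\|^2+o(Z^2)\le Z^2\Big(\sum\|J\phi_k\|^4\Big)^{1/2}+o(Z^2)=o(Z^2).
\]
Hence $\langle M\theta,\theta\rangle=F_1+G+\kappa\|J\theta\|^2$ is a constant plus $o(Z^2)$. Ingham's lower bound in \eqref{osc} now gives $Z^4=\sum|a_k^2|^2=o(Z^4)$. This contradiction shows that $\mc K=\emptyset$.
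\end{proof}

\subsection{Proof of Theorem \ref{main}}
By Proposition \ref{empty}, every bent state can be steered to ${\bf p}_\epsilon$. This state is fixed by time reversal, so it can be steered to every bent state. It remains to arrange \eqref{mom}.

Let ${\bf p}^\pm=o_{\pm\sigma_*}+\epsilon b_0$, with $\epsilon$ small and fixed. Starting from ${\bf p}^\pm$, use $\sigma(t)=\pm\sigma_*+s$ and $f=\Gamma=0$ for a short fixed time, where $|s|\le s_0$ is small. The state stays in the ball of Proposition \ref{small}. It can therefore be returned to ${\bf p}^\pm$ in a fixed time with $\sigma(t)=\pm\sigma_*$. Call this a loop with parameter $s$.

Let $u_0,u_1$ be bent. Fix inputs that steer
\[
u_0\to{\bf p}^+\to{\bf p}^-\to{\bf p}^+\to u_1 .
\]
At the three intermediate states insert loops, of total durations $\Lambda+O(1)$, $2\Lambda+O(1)$, $\Lambda+O(1)$, and with parameters $s_1,0,s_2$. For $s_1=s_2=0$, the two integrals in \eqref{mom} are $O(1)$ and $O(\Lambda)$ as $\Lambda\to\infty$. They are affine in $(s_1,s_2)$. After division by $\Lambda$ and $\Lambda^2$ respectively, their linear parts tend to
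\[
c(s_1+s_2)\qquad\text{and}\qquad c\left(\tfrac12s_1+\tfrac72s_2\right),\qquad c>0 .
\]
For large $\Lambda$, both integrals therefore vanish for some $s_1,s_2=O(1/\Lambda)$. Absorbing $V_0$ in $f$, we obtain a generalized voltage \eqref{gen} that steers $u_0$ to $u_1$. This proves (b).

Bent states are dense, so in (a) we may assume that $u_1$ is bent. Approximate the pair $(f,\Gamma)$ from (b) by smooth compactly supported functions. By Lemma \ref{wp}(ii), the final states converge to $u_1$. \qed

\section{Discussion and Conclusion}
For the electrostatic (E-B) cantilever, the invariance of the flat states is the only obstruction to approximate controllability by the voltage, and to exact controllability by generalized voltages. The decoupling in the linear theory is thus misleading: the von K\'arm\'an term makes the whole bending motion controllable, at every amplitude. The longitudinal inertia and the strict inequality $\alpha_1>\alpha_{11}$, both present in the model of \cite{Ozer}, are used throughout the proof.

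The argument is not constructive. It gives no bound on the control time or on the size of the voltage, and the intermediate states may leave the range in which the model is physically accurate. For a generalized voltage, $w$ stays continuous in $H^2$, but $v$ may be only continuous in $L^2$ between the initial and final times.

We do not prove that each individual solution tends to rest under the $\mc B^*$-type voltage feedback. Theorem \ref{neg} shows only that such a convergence cannot be uniform. The Mindlin-Timoshenko, fully dynamic and three-layer models of \cite{Ozer} are not covered.

\end{document}
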